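# Spectral Consistency of t-SNE Affinities at Constant Perplexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the graph Laplacian of the affinities used by t-SNE, in which the Gaussian bandwidth of each point is tuned to a prescribed perplexity $K$. In practice $K$ is a constant such as 30. The convergence theory for adaptive-bandwidth Laplacians asks for at least logarithmically many neighbors per point, and to our knowledge no spectral limit is known for perplexity tuning. We determine, up to constants, which perplexities give a consistent spectrum for $n$ samples from a density $\rho$ on a compact $d$-dimensional manifold. For $d\ge3$, every constant $K>1$ does, and so does every growing $K=o(n)$. For $d=2$, a large constant suffices and a constant near one does not. For $d=1$, the threshold has order $\sqrt{\log n}$. In all the consistent regimes the limit is a scalar multiple of $-\rho^{-1}\operatorname{div}(\rho^{1-2/d}\nabla\,\cdot\,)$, so the limiting eigenvectors do not depend on the perplexity.

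## 1 Introduction

Neighbor graphs are the first step of spectral clustering, manifold learning and data visualization. One of the most widely used constructions comes from SNE [1] and t-SNE [2]. Each point $X_i$ spreads a unit of mass over the other points:

$$
p_{j|i}=\frac{e^{-|X_i-X_j|^2/T_i}}{\sum_{l\ne i}e^{-|X_i-X_l|^2/T_i}},\qquad -\sum_{j\ne i}p_{j|i}\log p_{j|i}=\log K. \tag{1}
$$

The second equation determines the temperature $T_i$. The *perplexity* $K$ acts as an effective number of neighbors. The Laplacian of these weights drives the early exaggeration phase of t-SNE [3, 4], so it is natural to ask what its eigenvectors estimate.

The customary perplexity lies between 5 and 50, whatever the sample size [2]. Existing theory does not reach this regime. It compares each row with an integral operator, which requires the number of neighbors to diverge. For $k$-nearest-neighbor ($k$NN) graphs, spectral results need $k$ of order at least $\log n$ [5, 6], and much sparser graphs are disconnected [7]. At constant perplexity the rows stay random in the limit, and some temperatures are arbitrarily small relative to the local spacing.

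We show that the spectrum is nevertheless consistent, and we locate the point at which consistency fails.

- For $d\ge3$, we prove convergence of eigenvalues and eigenvectors at **every constant perplexity $K>1$**, and at every growing perplexity $K=o(n)$. The density only needs to be continuous and positive.
- For $d\le2$, we prove the same conclusion when $K\ge A(\log n)^{1-d/2}$ for a constant $A$. We also show that this condition has the right order.
- We identify the limit. The perplexity enters only through a scalar $\sigma_K$, given by a variational formula.
- The main estimate bounds the variance of a function over a ball by the energy of the rows in that ball whose temperature is not too small. Such rows are close enough to every point that the remaining rows need no lower bound.

| Reference | Bandwidth | Neighbors per point | Sampling | Conclusion |
|---|---|---|---|---|
| [8, 9] | $k$NN distance | diverging | general density | pointwise limit |
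| [5, 6] | $k$NN distance | at least $\log n$ | general density | variational and spectral limits |
| [10] | fixed | constant | stationary | order of the spectral gap |
| [11] | fixed | constant | homogeneous Poisson | spectral rates on the percolation cluster |
| This paper | perplexity | any $K>1$ if $d\ge3$ | general density | spectral limit and threshold |

*Table 1: Results on graph Laplacians of random samples.*

### 1.1 Related Work

**Perplexity calibration.** Vladymyrov and Carreira-Perpiñán [12] study the existence and computation of the temperatures. Van Assel et al. [13] characterize the rows as entropy-constrained minimizers. Auffinger and Fletcher [14] analyze t-SNE with perplexity proportional to $n$, Jeong and Wu [15] study its bandwidths and gradient flow on manifold data, and Murray and Pickarski [16] derive continuum energies for growing neighborhoods.

**Graph Laplacians with adaptive bandwidths.** Pointwise limits appear in [8, 9], and variational and spectral limits in [5, 6]. Our limiting operator is the one known for $k$NN graphs with growing $k$. We follow the scheme of García Trillos and Slepčev [17], which derives spectral convergence from compactness and two energy bounds.

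**Random walks on point processes.** Caputo and Faggionato [10] found that the spectral gap for the fixed kernel $e^{-|x-y|^\alpha}$ has a transition at $\alpha=d$. Our critical dimension $d=2$ is the analogue for calibrated kernels. Armstrong and Venkatraman [11] obtain rates for geometric graphs above the percolation threshold. We use established tools from stochastic homogenization: correctors and divergence-free test fields [18, 19], and compactness from negative moments of conductances [20]. Local Poisson limits on manifolds are used as in [21].

## 2 Problem Formulation and Preliminaries

Let $\mathcal M\subset\mathbb R^N$ be a smooth, compact, connected $d$-dimensional submanifold without boundary. Let $X_1,\dots,X_n$ be independent samples from a continuous positive density $\rho$ on $\mathcal M$. All distances are Euclidean distances in $\mathbb R^N$. We use (1) with a perplexity $K_n\in(1,n-1)$ and set $p_{i|i}=0$.

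### 2.1 Calibrated Rows

Write $s_{ij}=|X_i-X_j|^2$ and $\bar s_i=\sum_jp_{j|i}s_{ij}$. If the nearest neighbor of $X_i$ is unique, the row entropy increases strictly from $0$ to $\log(n-1)$ with the temperature, so $T_i$ is well defined. This holds for all $i$ with probability tending to one. If ties prevent a solution, we set $T_i=0$ and make the row uniform on the tied neighbors.

**Lemma 2.1.** *Consider a row of perplexity $K$. Let $m>K$ be an integer, let $r_i$ be the distance from $X_i$ to its $m$th nearest neighbor, and put $\theta=1/\log\frac{m-1}{K-1}$.*

*(a) If $T_i>0$, then $p_{j|i}=K^{-1}e^{(\bar s_i-s_{ij})/T_i}\ge K^{-1}e^{-s_{ij}/T_i}$ for $j\ne i$.*

*(b) $\bar s_i\le r_i^2$.*

*(c) If $s_{ij}\ge r_i^2$, then $p_{j|i}\le\exp\big(-(s_{ij}/r_i^2-1)/\theta\big)$.*

*(d) If $\big(\sum_{j\ne i}e^{-s_{ij}/(2\tau)}\big)^2\le K\sum_{j\ne i}e^{-s_{ij}/\tau}$, then $T_i\ge\tau$.*

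A row is an exponential tilt of the uniform distribution with prescribed Kullback–Leibler divergence. Part (a) is the corresponding case of an identity for such tilts in Wang et al. [22, Lemma C.1(d)]. Appendix D proves all four parts.

### 2.2 Graph Laplacian and Continuum Operator

Put $h=(K_n/n)^{1/d}$, $w_{ij}=(p_{j|i}+p_{i|j})/2$ and $\deg_i=\sum_jw_{ij}$. Define

$$
L_n=\frac2{h^2}\big(\operatorname{diag}(\deg)-w\big),\qquad 
\mathcal E_n(u)=\frac1nu^\top L_nu=\frac1{nh^2}\sum_{i,j}p_{j|i}(u_i-u_j)^2 .
$$

Let $\lambda_{n,1}\le\lambda_{n,2}\le\cdots$ be the eigenvalues of $L_n$. Its eigenvectors $u_{n,j}$ are taken orthonormal for $\|u\|_n^2=\frac1n\sum_iu_i^2$. A function $f$ is identified with the vector $(f(X_i))_i$.

The continuum operator and its energy are

$$
\Delta_\rho f=-\rho^{-1}\operatorname{div}(\rho^{1-2/d}\nabla f),\qquad 
\mathcal E(f)=\int_{\mathcal M}|\nabla f|^2\rho^{1-2/d}.
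$$

On $L^2(\rho)$ this operator has eigenvalues $0=\lambda_1<\lambda_2\le\cdots\to\infty$. Its eigenfunctions are continuous by the De Giorgi–Nash theorem.

**Notation.** Balls $B(x,r)$ are closed, $B_r=B(0,r)$, and $|B_r|$ is the volume of a ball in $\mathbb R^d$. Positive constants $c,C$ may change from line to line and do not depend on $n$.

## 3 Main Results

We analyze the following procedure.

> **Algorithm 1: Spectral embedding with calibrated affinities**
> 1. Solve (1) for every $i$.
> 2. Form $L_n$.
> 3. Return its $k$ lowest eigenpairs.

For $1<K<\infty$, let $\omega$ be a Poisson process of intensity $K$ on $\mathbb R^d$ with a point added at the origin. Let $p_{z|0}$ be the row of the origin at perplexity $K$. Define

$$
\sigma_K=\inf_\chi\ \mathbb E\sum_{z\in\omega}p_{z|0}\big(z_1+\chi(\omega-z)-\chi(\omega)\big)^2,\qquad \sigma_\infty=\frac1{2\pi e}, \tag{2}
$$

where $\chi$ ranges over bounded measurable functions of the configuration.

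### 3.1 Sufficient Perplexity

**Theorem 3.1.** *There is a constant $A=A(\mathcal M,\rho)$ with the following property. Suppose that $K_n\to K\in(1,\infty]$ and $K_n/n\to0$. If $d\le2$, suppose also that $K_n\ge A(\log n)^{1-d/2}$. Then $0<\sigma_K<\infty$ and, for every fixed $k$,*

$$
\lambda_{n,k}\to\sigma_K\lambda_k,\qquad 
\inf_{f_1,\dots,f_k}\ \max_{j\le k}\|u_{n,j}-f_j\|_n\to0
$$

*in probability. The infimum is over $L^2(\rho)$-orthonormal systems with $\Delta_\rho f_j=\lambda_jf_j$. The same holds for the normalized Laplacian $\operatorname{diag}(\deg)^{-1}L_n$, with eigenvectors orthonormal for $\frac1n\sum_i\deg_iu_i^2$.*

The power $\rho^{1-2/d}$ is exact even at constant perplexity because (1) is invariant under dilations. A change of local density only dilates the limiting Poisson process.

Passing to subsequences along which $K_n$ converges gives the following.

**Corollary 3.2.** *Replace the assumption $K_n\to K$ by $\liminf K_n>1$. Then the eigenvectors still converge as above, and $\lambda_{n,k}/\lambda_{n,2}\to\lambda_k/\lambda_2$ in probability.*

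### 3.2 Necessary Perplexity

The extra condition in low dimension cannot be dropped.

**Theorem 3.3.** *There is $a_0=a_0(\mathcal M,\rho)>0$ with the following property. Suppose that $d=1$ and $1<K_n\le a_0\sqrt{\log n}$, or that $d=2$ and $1<K_n\le1+a_0$. Then, with probability tending to one,*

$$
\lambda_{n,k}\le 2k/n\qquad\text{for all }k\le n^{1/3}.
$$

The following heuristic explains both theorems. A small group of points creates a spurious eigenvalue when its weight to the rest of the sample is polynomially small in $n$. This requires a ball of radius about $h\sqrt{\log n}$ with no row of typical temperature. Such a ball has probability roughly $\exp(-cK(\log n)^{d/2})$, and there are about $n$ places where it could occur.

### 3.3 Truncated Affinities

Fast implementations keep only about $3K$ neighbors in each row [23]. The resulting graph is disconnected, as expected from the theory of $k$NN graphs [7]. We record this to show that Theorem 3.1 depends on the Gaussian tails.

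**Proposition 3.4.** *Fix $K>1$ and any $d\ge1$. If each row is restricted to its $\lceil3K\rceil$ nearest neighbors, the symmetrized graph has at least $n^{1/3}$ components with probability tending to one.*

### 3.4 Tightness of the Conditions

| Dimension | Consistent, given $K_n=o(n)$ | Eigenvalues collapse to zero |
|---|---|---|
| $d=1$ | $K_n\ge A\sqrt{\log n}$ | $K_n\le a_0\sqrt{\log n}$ |
| $d=2$ | $K_n\ge A$ | $K_n\le1+a_0$ |
| $d\ge3$ | $\liminf K_n>1$ | for no constant $K>1$ |

*Table 2: Perplexity regimes.*

The condition $K_n=o(n)$ is also necessary. Since $\operatorname{tr}L_n=2n/h^2$, we have $\lambda_{n,k}\le4/h^2$ for $k\le n/2$. If $h$ stays bounded below, these eigenvalues cannot converge to an unbounded sequence.

## 4 Conclusion

The exact t-SNE affinities recover the spectrum of $\Delta_\rho$ at any constant perplexity in dimension three and higher, and at a large constant perplexity on surfaces. On curves the perplexity must grow like $\sqrt{\log n}$. In each case this is below the logarithmic neighborhood size required by existing theory for adaptive bandwidths.

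## A Limitation

Theorem 3.1 gives no rate of convergence. We do not determine the critical constants for $d\le2$, so we do not show that a particular value such as $K=30$ suffices on a given surface. The results concern noiseless data and exact affinities. They do not describe the minimizers of the full t-SNE objective.

## B Proof of Theorem 3.1: Convergence Analysis

Sections B.1–B.4 establish compactness, Sections B.5–B.7 prove matching bounds on the energy, and Section B.8 concludes.

Fix $K_0>1$ with $K_n\ge K_0$ for large $n$. When $d\le2$, take $A\ge2$ and $K_0=2$. In Sections B.1–B.3, constants depend only on $\mathcal M,\rho,K_0$. We use that $\operatorname{vol}(\mathcal M\cap B(x,r))/|B_r|$ lies between two positive constants for $x\in\mathcal M$ and $r\le\operatorname{diam}\mathcal M$, and tends to one uniformly as $r\to0$.

### B.1 Rescaling and local limits

We work with two models.

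- The **sample model** lives on $\mathcal M/h$. Its points are $x_i=X_i/h$ and its measure is $\mu=K_n^{-1}\sum_i\delta_{x_i}$.
- The **flat model** of density $\varrho\in[\min\rho,\max\rho]$ lives on $\mathbb R^d$. If $K<\infty$, its measure $\mu$ puts mass $1/K$ on each point of a Poisson process of intensity $K\varrho$. If $K=\infty$, then $\mu$ is $\varrho$ times Lebesgue measure.

For $y$ in the support of $\mu$, put

$$
Z(y,T)=\int_{z\ne y}e^{-|y-z|^2/T}d\mu(z),\qquad
\Psi(y,T)=\log Z(y,T)+\frac{\int|y-z|^2e^{-|y-z|^2/T}d\mu(z)}{T\,Z(y,T)} .
$$

For atomic $\mu$, the function $\Psi$ is the row entropy minus the logarithm of the target perplexity. Let $T(y)$ be its zero, and set

$$
P(y,z)=e^{-|y-z|^2/T(y)}/Z(y,T(y))\quad(z\ne y),\qquad P(y,y)=0.
$$

In the sample model, $P(x_i,x_j)=K_np_{j|i}$. In the Poisson model, $\Psi(y,\cdot)$ increases strictly from $-\log K$ to $\infty$, and Lemma 2.1 holds with the same proof. In the Lebesgue model, $T(y)=\varrho^{-2/d}/(\pi e)$.

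Define

$$
\mathsf E(u;B)=\iint_{B\times B}P(y,z)(u(z)-u(y))^2\,d\mu\,d\mu,\qquad 
F(x)=\int(1+|x-z|)^{-d-1}d\mu(z).
$$

Then $\mathcal E_n(u)=h^{d-2}\mathsf E(u;\mathbb R^N)$. In the atomic models, $F(x)$ has bounded mean and is a sum of independent terms, or a Poisson sum, with terms in $[0,1]$. Hence all its moments are uniformly bounded.

**Lemma B.1 (Local limit).** *Fix $x\in\mathcal M$. Translate the sample model so that $x/h$ is the origin, and mark its objects with an index $n$. It can be coupled with the flat model of density $\rho(x)$ on the tangent space at $x$ so that, almost surely:*

1. *$\mu_n\to\mu$ vaguely and $\sup_nF_n(0)<\infty$;*
2. *if support points $y_n$ converge to $y$, then $y\in\operatorname{supp}\mu$, $T_n(y_n)\to T(y)$ and $Z_n(y_n,T_n(y_n))\to Z(y,T(y))$.*

*Conditionally on $X_1=x$, the same holds with $\delta_0/K$ added to the limiting measure.*

*Proof.* The Poisson limit theorem, or the law of large numbers when $K=\infty$, gives $\mu_n\to\mu$ in distribution. The contribution of $|z|>r$ to $F_n(0)$ has mean at most $C/r$, so $F_n(0)$ converges jointly with $\mu_n$. Skorokhod's representation gives item 1.

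When $K<\infty$, a limit of atoms is an atom. When $K=\infty$, it lies in the tangent space. The bound on $F_n(0)$ makes the tails of Gaussian integrals uniformly negligible. Since

$$
Z_n(y_n,T)=\int e^{-|y_n-z|^2/T}d\mu_n(z)-1/K_n,
$$

both $Z_n(y_n,\cdot)$ and $\Psi_n(y_n,\cdot)$ converge locally uniformly. The limit $\Psi(y,\cdot)$ is strictly increasing, so the zeros converge. The conditional statement has the same proof. ∎

### B.2 Distance to a warm row

Call a support point $y$ *warm* if $T(y)\ge\tau$, for a constant $\tau$ chosen below. By Lemma 2.1(a), or directly in the Lebesgue model,

$$
P(y,z)\ge e^{-|y-z|^2/\tau}\qquad\text{for warm $y$ and all }z\ne y. \tag{3}
$$

Let $D(x)$ be the least $r$ such that the warm points of $B(x,r)$ have $\mu$-mass at least one. Clearly $D(x')\le D(x)+|x-x'|$.

**Lemma B.2.** *There are $\tau,c,C>0$ such that, for every $x\in\mathcal M/h$,*

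$$
\Pr(D(x)>r)\le Ce^{-cK_nr^d}\qquad(C\le r\le c/h).
$$

*In the Poisson model the same bound holds, with $K$ in place of $K_n$, for all $r\ge C$. In the Lebesgue model $D\le C$.*

*Proof.* The Lebesgue case is immediate for small $\tau$. In this proof $K$ denotes the perplexity of the model under consideration. Choose $N_r\asymp r^d$ centers $z$ in the underlying space, inside $B(x,r-1)$ and at mutual distance at least one. For $0<\alpha\le1/2$, put

$$
S_z=\sum_je^{-|z-x_j|^2/(4\alpha^2)} .
$$

The volume bounds give $\mathbb ES_z\le C_0K\alpha^d$, with $C_0$ independent of $\alpha$. Each point contributes at most $C$ to $\sum_zS_z$. By Chernoff's inequality,

$$
\sum_zS_z\le2C_0K\alpha^dN_r \tag{4}
$$

outside an event of probability $e^{-cK\alpha^dN_r}$.

The other events below depend only on the points in $B(x,r)$, and it suffices to estimate them for a Poisson sample. Indeed, when $r\le c/h$ this ball has sampling probability $p\le1/2$. On configurations with $j$ points in the ball, the likelihood ratio of the $n$-sample to the Poisson sample is

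$$
\Pr(\operatorname{Poi}(n(1-p))=n-j)\big/\Pr(\operatorname{Poi}(n)=n),
$$

which is bounded by Stirling's formula.

**Case 1: large $K$.** The mean number of points in $B(z,\alpha)$ is at least $4c_0K\alpha^d$, for a constant $c_0$ independent of $\alpha$. Fix $\alpha\le1/3$ with $64e^5C_0^2\alpha^d\le c_0$, and suppose $K\ge K_1:=10/(c_0\alpha^d)$.

Each of these disjoint balls has fewer than $2c_0K\alpha^d$ points with probability at most $e^{-c_0K\alpha^d/2}$. The probability that at least half of them do is at most

$$
2^{N_r}e^{-c_0K\alpha^dN_r/4}\le e^{-c_0K\alpha^dN_r/8}.
$$

Otherwise, by (4), at least $N_r/4$ centers have both this many points and $S_z\le8C_0K\alpha^d$.

Let $y$ be a point in such a ball. Since $|y-x_j|^2\ge\frac12|z-x_j|^2-\alpha^2$, the sums over the other points satisfy

$$
\frac{\big(\sum_je^{-|y-x_j|^2/(2\alpha^2)}\big)^2}{\sum_je^{-|y-x_j|^2/\alpha^2}}
\le\frac{e\,(8C_0K\alpha^d)^2}{e^{-4}c_0K\alpha^d}\le K .
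$$

Lemma 2.1(d) gives $T(y)\ge\alpha^2$. These points have total mass at least $c_0\alpha^dN_r/2$, which exceeds one for $r\ge C$.

**Case 2: $K_0\le K<K_1$.** Use (4) with $\alpha=1/2$. Say that $z$ carries a pair if $B(z,1/3)$ contains exactly two points and both lie in $B(z,1/20)$. These events are independent and have probability at least $2c_1$, for a constant $c_1>0$. Outside an event of probability $Ce^{-cN_r}$, at least $c_1N_r$ centers carry a pair and (4) holds. At least $c_1N_r/2$ of those centers then have $S_z\le C$.

Let $y,y'$ be such a pair. Any other point has $t_j=|x_j-z|>1/3$, so

$$
|y-x_j|^2-|y-y'|^2\ge(0.85t_j)^2-0.09t_j^2\ge t_j^2/2.
$$

For $\tau\le1/4$, the ratio in Lemma 2.1(d) is therefore at most

$$
\Big(1+\sum_je^{-t_j^2/(4\tau)}\Big)^2\le\big(1+Ce^{-(1/(4\tau)-1)/9}\big)^2 .
$$

This is at most $K_0$ for a small constant $\tau$. The warm mass is then at least $c_1N_r/K_1$, which exceeds one for $r\ge C$. Since $K<K_1$, the failure probability has the stated form.

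Taking the smallest of the values of $\tau$ completes the proof. ∎

### B.3 Bounding local variance by row energy

Let $R(x)$ be the solution of $\int(R(x)-|x-y|)_+d\mu(y)=1$. The function $R$ is 1-Lipschitz, and $R\le D+1$. Extend a function $u$ from the support of $\mu$ by

$$
Iu(x)=\int(R(x)-|x-y|)_+\,u(y)\,d\mu(y).
$$

The map $I$ is linear and preserves constants, and $Iu$ is locally Lipschitz. With $B^x=B(x,D(x)+3)$, define the local energy

$$
e_u(x)=\iint_{B^x\times B^x}e^{-|x-y|^2}P(y,z)(u(z)-u(y))^2\,d\mu(z)\,d\mu(y).
$$

By Fubini's theorem,

$$
\int_Ue_u(x)\,dx\le C\,\mathsf E(u;B)\qquad\text{whenever }B^x\subset B\text{ for all }x\in U. \tag{5}
$$

**Lemma B.3.** *Put $W=C_1(1+F)e^{C_1D^2}$ for a suitable constant $C_1\geq1$. For every $u$ and almost every $x$,*

$$
|\nabla Iu(x)|^2+\int_{B(x,1)}(u-Iu(x))^2d\mu\le W(x)e_u(x). \tag{6}
$$

*If $A$ is large enough, $\int_{\mathcal M}W(x/h)^{2d}dx$ is bounded in probability. In the flat model, $\mathbb EW(0)^{2d}<\infty$ and $\sup_{B_\ell}D=o(\ell)$ almost surely.*

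*Proof.* Write $D=D(x)$. Let $\bar u$ be the $\mu$-mean of $u$ on $B^x$, and let $V=\int_{B^x}(u-\bar u)^2d\mu$. For every $y$, we have $\int_{B^x}(u(z)-u(y))^2d\mu(z)\ge V$. Integrating over the warm $y\in B(x,D)$ and using (3) gives

$$
V\le e^{D^2+4(D+3)^2/\tau}e_u(x).
$$

For $|x'-x|\le1$, the kernel defining $Iu(x')$ is supported in $B^x$, has integral one, and is 2-Lipschitz in $x'$. At $x$ it is bounded by $D+1$. Hence

$$
|\nabla Iu(x)|^2\le4\mu(B^x)V,\qquad (Iu(x)-\bar u)^2\le(D+1)V.
$$

Since $\mu(B^x)\le(D+4)^{d+1}F(x)$, inequality (6) follows.

Put $r_*=C(1+(\log n/K_n)^{1/d})$, so that $hr_*\to0$. Lemma B.2 and a union bound over a unit net of size at most $Cn$ show that $\sup D\le r_*$ with probability tending to one. With $c$ as in Lemma B.2, we claim that

$$
4dC_1r^2\le\tfrac c2K_nr^d\qquad(C\le r\le r_*).
$$

For $d\ge3$, this holds for every sufficiently large $r$. For $d=2$, it follows from $K_n\ge A$ with $A$ large. For $d=1$, it follows from $r_*/K_n\le C/A$.

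Thus $\mathbb E[e^{4dC_1D(x)^2};D(x)\le r_*]\le C$. Cauchy–Schwarz, the moment bounds for $F$, and Markov's inequality prove the claim for the sample model.

The Poisson model occurs only when $d\ge2$, and there the claim holds for all large $r$. This gives its moment bound. The last assertion follows from Lemma B.2, the Lipschitz property of $D$, and the Borel–Cantelli lemma. ∎

### B.4 Compactness

Call a deterministic sequence of samples *regular* if its empirical measures converge weakly to $\rho$ and $\int_{\mathcal M}W(x/h)^{2d}dx$ stays bounded.

We will use the following **selection principle**. Suppose that events $\mathcal A_n$ have probability bounded away from zero along a subsequence. Then we can choose outcomes from them that form a regular sequence. We can also arrange that any countable list of quantities $Y_{n,j}$, each tending to zero in probability, tends to zero along this sequence. This follows from Lemma B.3 and the law of large numbers, after combining the list into $\sum_j2^{-j}\min(1,|Y_{n,j}|)$.

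**Lemma B.4.** *Along a regular sequence, suppose $\|u_n\|_n+\mathcal E_n(u_n)$ is bounded. Put $v_n(x)=Iu_n(x/h)$ and $1/q=1/2+1/(4d)$. Then*

$$
\|\nabla v_n\|_{L^q}\le C\,\mathcal E_n(u_n)^{1/2}. \tag{7}
$$

*Along a subsequence, $v_n$ converges weakly in $W^{1,q}(\mathcal M)$ to some $v\in L^2$, and*

$$
\|u_n-f\|_n^2\to\int(v-f)^2\rho\qquad\text{for every continuous }f. \tag{8}
$$

*Proof.* By (5), $\int_{\mathcal M}h^{-2}e_{u_n}(x/h)dx\le C\mathcal E_n(u_n)$. Hölder's inequality and (6) now give (7).

For $|x-x'|\le1$, the definitions give $W(x)\le CW(x')^2$. Raising this to the power $d$ and integrating over $x'$ shows that $\sup W\le C/h$.

Pick an index $i$ uniformly, and then a point $Y$ uniformly from $\mathcal M\cap B(X_i,h)$. The density $\rho_n$ of $Y$ is at most $CF(\cdot/h)$. It is therefore bounded in $L^{2d}$, and it converges weakly to $\rho$. By (5) and (6),

$$
\mathbb E_{i,Y}\big(u_n(i)-v_n(Y)\big)^2\le Ch^2(\sup W)\,\mathcal E_n(u_n)\to0. \tag{9}
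$$

Put $q_*=2d/(d-1)$, with $q_*=\infty$ if $d=1$. By the Rellich–Kondrachov theorem, $W^{1,q}$ embeds compactly in $L^{q_*}$. Hence $v_n$ minus its mean is precompact in $L^{q_*}$. As $2/q_*+1/d=1$, this centered function is also bounded in $L^2(\rho_n)$. By (9), so is $v_n$, and the means are therefore bounded.

Pass to a subsequence with $v_n\to v$ strongly in $L^{q_*}$ and weakly in $W^{1,q}$. Then $\int(v_n-f)^2\rho_n\to\int(v-f)^2\rho$. Together with (9) and the uniform continuity of $f$, this proves (8). ∎

Since $I$ is linear, polarization shows that inner products pass to the limit as well.

### B.5 Correctors and the upper bound on the energy

In the flat model, consider fields $\xi(y,z)$ that are translation-covariant functions of $(\mu,y,z)$. They form a Hilbert space with norm

$$
\|\xi\|^2=\mathbb E\int_{[0,1]^d}\!\int P(y,z)\xi(y,z)^2\,d\mu(z)\,d\mu(y).
$$

We use two standard facts about stationary ergodic random measures [24].

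- **Mass transport.** In an expectation of this form with a nonnegative or integrable covariant integrand, restricting $y$ to $[0,1]^d$ and restricting $z$ to $[0,1]^d$ give the same value.
- **Ergodic theorem.** If $\nu$ is a measure that depends covariantly on $\mu$ and has finite intensity $\iota$, then almost surely $\ell^{-d}\int\psi(y/\ell)d\nu(y)\to\iota\int\psi$ for all $\psi\in C_c(\mathbb R^d)$.

A *gradient* is a field $\chi(z)-\chi(y)$ with $\chi$ bounded and covariant. For $b\in\mathbb R^d$, the field $b\cdot(z-y)$ has finite norm, by Lemma 2.1(b) in the Poisson case. Let $\xi_b$ be its projection onto the orthogonal complement of the gradients. Rotation invariance gives a scalar $a$ such that

$$
\langle\xi_b,\,b'\cdot(z-y)\rangle=\langle\xi_b,\xi_{b'}\rangle=a\,b\cdot b',\qquad a=\sigma_K\varrho^{1-2/d}. \tag{10}
$$

For $K<\infty$ and $\varrho=1$, the value of $a$ is definition (2). Changing the density to $\varrho$ leaves the rows unchanged, multiplies squared lengths by $\varrho^{-2/d}$, and multiplies the mass per unit volume by $\varrho$. For $K=\infty$, all gradients vanish and $a=\varrho T/2$, which agrees with (10).

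**Lemma B.5.** *For every smooth $f$ and every $\epsilon>0$, there are random vectors $u_n$ and a constant $C_{f,\epsilon}$ such that*

$$
\max_i|u_n(i)-f(X_i)|\le C_{f,\epsilon}h,\qquad 
\limsup_n\mathbb E\,\mathcal E_n(u_n)\le\sigma_K\mathcal E(f)+\epsilon.
$$

*Moreover, $\sigma_K>0$.*

*Proof.* Work at $\varrho=1$ and fix $\eta>0$. Choose a bounded $\mathbb R^d$-valued $\chi$ such that $b\cdot(z-y+\chi(z)-\chi(y))$ is within $\eta|b|$ of $\xi_b$ for all $b$. If $K=\infty$, take $\chi=0$.

If $K<\infty$, we may take $\chi$ to be a vaguely continuous function of the configuration seen from the point. Indeed, any bounded measurable function is an almost sure limit of uniformly bounded continuous ones. Their gradients converge in norm, by dominated convergence and mass transport.

Let $O_x:\mathbb R^N\to\mathbb R^d$ be the orthogonal projection onto the tangent space at $x$, written in an orthonormal frame. Choose the frame continuous outside a closed null set. Define

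$$
\omega_i=\big\{\rho(X_i)^{1/d}O_{X_i}(X_j-X_i)/h:\ |X_j-X_i|\le\sqrt h\big\},
$$

$$
u_n(i)=f(X_i)+h\,\rho(X_i)^{-1/d}\,\big(O_{X_i}\nabla f(X_i)\big)\cdot\chi(\omega_i).
$$

By exchangeability, $\mathbb E\,\mathcal E_n(u_n)=\mathbb EQ_n$, where

$$
Q_n=h^{-2}\sum_jp_{j|1}(u_n(j)-u_n(1))^2.
$$

Condition on $X_1=x$, a continuity point of the frame, and use the coupling of Lemma B.1. The increments $(u_n(j)-u_n(1))/h$ are bounded by $C(1+|x_j-x_1|)$, and the row has uniformly Gaussian tails. Hence $Q_n$ converges almost surely to the row energy of the corrected linear function. The mean of this limit is at most

$$
(\sqrt{\sigma_K}+\eta)^2\rho(x)^{-2/d}|\nabla f(x)|^2 .
$$

Lemma 2.1(b), with $m=\lceil3K_n\rceil$, gives $Q_n\le C(1+r_1^2/h^2)$. Chernoff's inequality gives $\Pr(r_1>th\mid X_1=x)\le e^{-ct^d}$ for $t\ge C$. Thus the $Q_n$ are uniformly integrable, uniformly in $x$. Integrating against $\rho(x)dx$ and taking $\eta$ small proves the energy bound.

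Suppose $\sigma_K=0$, and take a nonconstant $f$. Letting $\epsilon\to0$ slowly gives vectors that approach $f$ uniformly and whose energies tend to zero in probability. Select a regular sequence along which the energies tend to zero. Then (8) gives $v=f$, while (7) gives $\nabla v=0$. This is a contradiction. ∎

### B.6 A lower bound on flat windows

Fix $\epsilon>0$. Choose $\zeta>0$ and a smooth radial function $\varphi\ge0$, supported in $B_{1-2\zeta}$, such that

$$
\int_{\mathbb R^d}\varphi=1,\qquad |B_1|\int_{\mathbb R^d}\varphi^2\le1+\epsilon.
$$

Define the mean slope of $u$ in the window $B_\ell$ by

$$
G_\ell u=\ell^{-d}\int\varphi(y/\ell)\,\nabla Iu(y)\,dy .
$$

**Lemma B.6.** *In the flat model, almost surely, all sufficiently large $\ell$ satisfy $\sup_{B_\ell}D+3\le\zeta\ell$ and*

$$
a|G_\ell u|^2\le(1+\epsilon)^2\,\frac{\mathsf E(u;B_\ell)}{|B_\ell|}\qquad\text{for all }u\in L^2(\mu|_{B_\ell}). \tag{11}
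$$

*Proof.* The first assertion follows from Lemma B.3. For the second, fix a realization for which the countably many applications of the ergodic theorem below are valid. By homogeneity, it suffices to consider $\ell\to\infty$ and functions $u_\ell$ with $\mathsf E(u_\ell;B_\ell)\le\ell^d$, and to find a subsequence along which

$$
\lim a|G_\ell u_\ell|^2\le\int\varphi^2. \tag{12}
$$

**Step 1: A limiting function.** Let $U=B_{(1-\zeta)\ell}$. Inequalities (5) and (6), Cauchy–Schwarz, and the ergodic theorem for $W^2$ give

$$
\int_U\Big(|\nabla Iu_\ell(x)|+\int_{B(x,1)}|u_\ell-Iu_\ell(x)|\,d\mu\Big)dx\le C\ell^d. \tag{13}
$$

After subtracting constants from $u_\ell$, the functions $v_\ell(x)=Iu_\ell(\ell x)/\ell$ are bounded in $W^{1,1}(B_{1-\zeta})$. Along a subsequence they converge in $L^1$ to some $v$. Integration by parts gives $G_\ell u_\ell\to-\int v\nabla\varphi$.

**Step 2: A divergence-free field.** Fix a unit vector $b$ from a countable dense set and write $\xi=\xi_b$. Both $\xi$ and $|z-y|\,\xi$ are integrable for the weight $P$, by Cauchy–Schwarz. Orthogonality to all gradients and mass transport imply

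$$
\int\big(P(z,y)\xi(z,y)-P(y,z)\xi(y,z)\big)\,d\mu(z)=0\qquad\text{for $\mu$-almost every }y.
$$

Hence $\iint P\xi\,(g(z)-g(y))\,d\mu\,d\mu=0$ for every bounded, compactly supported $g$.

Let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$. Put $w_\ell=[u_\ell/\ell]_M$ on $B_\ell$ and $w_\ell=0$ elsewhere. Taking $g=w_\ell\,\varphi(\cdot/\ell)$ gives $\mathrm I+\mathrm{II}=0$, where

$$
\mathrm I=\ell^{1-d}\iint P\xi\;\varphi(y/\ell)\,(w_\ell(z)-w_\ell(y))\,d\mu\,d\mu,
$$

$$
\mathrm{II}=\ell^{1-d}\iint P\xi\;w_\ell(z)\,(\varphi(z/\ell)-\varphi(y/\ell))\,d\mu\,d\mu.
$$

**Step 3: Long edges and term I.** We have

$$
\ell^{-d}\iint_{y\in B_\ell\text{ or }z\in B_\ell}P|\xi|\,|z-y|\min(1,|z-y|/\ell)\,d\mu\,d\mu\to0. \tag{14}
$$

To see this, replace $\ell$ inside the minimum by a fixed integer $\ell_0$, apply mass transport and the ergodic theorem, and let $\ell_0\to\infty$.

Any edge contributing to $\mathrm I$ with $z\notin B_\ell$ has length at least $\zeta\ell$. These edges are negligible by (14). On the other edges we apply Cauchy–Schwarz. Truncation does not increase energy, and $\|\xi\|^2=a$, so

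$$
\limsup|\mathrm I|\le\Big(a\int\varphi^2\Big)^{1/2}.
$$

**Step 4: Term II.** By Taylor's formula and (14),

$$
\mathrm{II}=\ell^{-d}\int w_\ell(z)\,\nabla\varphi(z/\ell)\cdot j(z)\,d\mu(z)+o(1),
$$

where $j(z)=\int P(y,z)\xi(y,z)(z-y)\,d\mu(y)$. By (10) and mass transport, the vector measure $j\mu$ has intensity $ab$.

First replace $j$ by a bounded truncation $j'$. For each $z$, average over $x\in B(z,1)$, and replace $w_\ell(z)\nabla\varphi(z/\ell)$ by $([v_\ell]_M\nabla\varphi)(x/\ell)$. By (13), the error is $O(1/\ell)$. The resulting expression is

$$
\int[v_\ell(x)]_M\,\nabla\varphi(x)\cdot J(\ell x)\,dx,\qquad J(x)=|B_1|^{-1}\int_{B(x,1)}j'\,d\mu .
$$

The ergodic theorem, applied to $J$ and $|J|^2$, shows that $J(\ell\,\cdot)$ converges weakly in $L^2_{\rm loc}$ to $\mathbb EJ(0)$. Also $[v_\ell]_M\to[v]_M$ in $L^2$.

The limiting error from replacing $j$ by $j'$ is at most $CM$ times the intensity of $|j-j'|\mu$. It vanishes as the truncation is removed. Therefore

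$$
\mathrm{II}\to a\int[v]_M\,b\cdot\nabla\varphi.
$$

Letting $M\to\infty$ gives $a\,|b\cdot\int v\nabla\varphi|\le(a\int\varphi^2)^{1/2}$. Taking the supremum over $b$ proves (12). ∎

### B.7 The lower bound on the energy

For $x\in\mathcal M$, center the sample model at $x/h$. Define $G_\ell u\in\mathbb R^N$ by the same formula, integrating over the rescaled manifold. Call $x$ *$\ell$-accurate* if (11) holds for all $u$, with $a=\sigma_K\rho(x)^{1-2/d}$ and with $(1+\epsilon)^3$ in place of $(1+\epsilon)^2$.

**Lemma B.7.** *For every $x\in\mathcal M$,*

$$
\lim_{\ell\to\infty}\limsup_{n\to\infty}\Pr(x\text{ is not $\ell$-accurate})=0.
$$

*Proof.* Fix $\ell$ and use the coupling of Lemma B.1. Almost surely $\mu(\partial B_\ell)=0$. Suppose the flat model satisfies both conclusions of Lemma B.6 at this $\ell$. This event has probability tending to one with $\ell$, so it suffices to show that on it $x$ is $\ell$-accurate for all large $n$.

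Vague convergence gives $R_n\to R$ locally uniformly. Integrate by parts in the definition of $G_\ell$. The rescaled manifold converges smoothly to the tangent space, and its mean curvature is $O(h)$. The sample slope therefore has the form $\int c_nu\,d\mu_n$, where the continuous functions $c_n$ converge uniformly to the corresponding function of the flat model. Since $R\le D+1<\zeta\ell$ on the flat window, $c_n$ vanishes outside $B_\ell$ for large $n$.

By Lemma B.1, there is a continuous positive function $\bar P$ on $B_\ell\times B_\ell$ that agrees with $P$ on distinct support points, and such that $P_n/\bar P\to1$ uniformly over distinct support points of $\mu_n$ in the window.

Suppose accuracy fails for infinitely many $n$. Choose violating functions $u_n$ with mean zero on the window and slope of norm one. Their energies are bounded. Since $\bar P$ is bounded below, they are bounded in $L^2(\mu_n|_{B_\ell})$. Along a subsequence, $u_n\mu_n$ converges weakly on the window to $u\mu$, for some $u\in L^2(\mu|_{B_\ell})$. The convergence of $c_n$ gives $|G_\ell u|=1$.

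For every continuous $g(y,z)$, the inequality $t^2\ge2gt-g^2$ yields

$$
\liminf_n\mathsf E_n(u_n;B_\ell)\ge\iint_{B_\ell\times B_\ell}\bar P\,\big[2g\,(u(z)-u(y))-g^2\big]d\mu\,d\mu .
$$

The supremum of the right side over $g$ is $\mathsf E(u;B_\ell)$. Thus $(1+\epsilon)^3\mathsf E(u;B_\ell)/|B_\ell|\le a$. Since $a>0$, this contradicts (11). ∎

By Fatou's lemma and dominated convergence, we can choose $\ell_n\to\infty$ so slowly that $\ell_nh\to0$ and the set $\mathcal G_n$ of $\ell_n$-accurate points satisfies

$$
\operatorname{vol}(\mathcal M\setminus\mathcal G_n)\to0\quad\text{in probability}. \tag{15}
$$

We make this choice for each $\epsilon=1,\frac12,\frac13,\dots$

**Lemma B.8.** *Consider a regular sequence along which the volumes in (15) tend to zero for each of these $\epsilon$. For $u_n$ and $v$ as in Lemma B.4, we have $v\in H^1$ and, along the convergent subsequence,*

$$
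\sigma_K\mathcal E(v)\le\liminf\mathcal E_n(u_n).
$$

*Proof.* The slope of the window at $x$, divided by $h$, equals

$$
g_n(x)=(\ell_nh)^{-d}\int_{\mathcal M}\varphi\Big(\frac{y-x}{\ell_nh}\Big)\nabla v_n(y)\,dy .
$$

The kernel is a symmetric approximate identity, so $g_n\rightharpoonup\nabla v$ in $L^q$. Since the complement of $\mathcal G_n$ has vanishing volume, also $\mathbf 1_{\mathcal G_n}g_n\rightharpoonup\nabla v$.

Integrate the accuracy inequality over $\mathcal G_n$. The centers whose windows contain a given edge have volume at most $(1+o(1))h^d|B_{\ell_n}|$. Hence

$$
\sigma_K\int_{\mathcal G_n}|g_n|^2\rho^{1-2/d}\le(1+\epsilon)^3(1+o(1))\,\mathcal E_n(u_n).
$$

Weak lower semicontinuity, followed by $\epsilon\to0$, proves the claim. ∎

### B.8 Convergence of the spectrum

**Lower bound on eigenvalues.** Suppose that, for some $\eta>0$, the event $\lambda_{n,k}\le\sigma_K\lambda_k-\eta$ has probability bounded away from zero along a subsequence. Select outcomes in these events that form a sequence as in Lemma B.8.

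By Lemma B.4, the first $k$ eigenvectors converge along a further subsequence to an orthonormal system in $L^2(\rho)$. Lemma B.8 applies to each linear combination of them. Every unit vector $v$ in the limiting $k$-dimensional space thus has $\sigma_K\mathcal E(v)\le\sigma_K\lambda_k-\eta$. This contradicts the min–max principle. Therefore

$$
\lambda_{n,k}\ge\sigma_K\lambda_k-o_P(1). \tag{16}
$$

**Upper bound on eigenvalues.** Put $S=\sigma_K\sum_{j\le k}\lambda_j$. Approximate the first $k$ eigenfunctions in $H^1$ by a smooth orthonormal system, and apply Lemma B.5. For any $\epsilon>0$, we obtain $k$ vectors whose Gram matrix tends to the identity in probability and whose total energy $Y_n$ satisfies $\limsup\mathbb EY_n\le S+\epsilon$. By Ky Fan's principle,

$$
\sum_{j\le k}\lambda_{n,j}\le(1+o_P(1))Y_n .
$$

Together with (16) and $Y_n\ge0$, this gives $\mathbb E(S-Y_n)_+\to0$. Hence $\limsup\mathbb E(Y_n-S)_+\le\epsilon$. Markov's inequality and $\epsilon\to0$ give $\sum_{j\le k}\lambda_{n,j}\le S+o_P(1)$. With (16) for each $j\le k$, this proves convergence of every eigenvalue.

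**Eigenvectors.** If eigenvector convergence failed, we could select a sequence as in Lemma B.8 along which the eigenvalues converge but the infimum in Theorem 3.1 stays bounded below. Along a subsequence, the eigenvectors have orthonormal limits $f_1,\dots,f_k$ with $\mathcal E(f_j)\le\lambda_j$. Induction on $j$ and the Rayleigh principle show that $\Delta_\rho f_j=\lambda_jf_j$. These functions are continuous, so (8) gives $\|u_{n,j}-f_j\|_n\to0$, a contradiction.

**The normalized Laplacian.** Since each row sums to one,

$$
\|u\|_{\deg}^2:=\frac1n\sum_i\deg_iu_i^2=\frac12\|u\|_n^2+\frac1{2n}\sum_{i,j}p_{j|i}u_j^2 .
$$

Minkowski's inequality gives $\big|\|u\|_{\deg}-\|u\|_n\big|\le h\,\mathcal E_n(u)^{1/2}$. The two norms therefore agree asymptotically on vectors of bounded energy, and the three preceding arguments apply with either norm. This proves Theorem 3.1. ∎

## C Lower Bound Proof

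### C.1 Trap construction and proof of Theorem 3.3

Measure lengths in units of $n^{-1/d}$. Put $b=\log n$ and $m=\lceil3K_n\rceil$. Let $\theta_0$ be a constant upper bound for the quantity $\theta$ of Lemma 2.1. When $d=1$, take $\theta_0=1$. When $d=2$, we can make $\theta_0$ as small as we wish by decreasing $a_0$. With $\Lambda=\sqrt{1+4\theta_0b}$, Lemma 2.1(c) gives

$$
|X_i-X_j|\ge\Lambda r_i\quad\Longrightarrow\quad p_{j|i}\le n^{-4}. \tag{17}
$$

By Chernoff's inequality and a union bound, $\max_ir_i\le Cb$ with probability tending to one.

Let $s=\eta b^{1/d}$ for a small constant $\eta$. A location $z$ is a *trap* if both of the following hold.

1. The ball $B(z,s)$ contains exactly $m+1$ sample points, all in $B(z,1/b)$.
2. Every point $y$ of the manifold with $s<|y-z|\le b^2$ has at least $m+1$ sample points within distance $|y-z|/(2\Lambda)$.

**A trap has small energy.** Let $\mathcal S$ be its central group of $m+1$ points. A point of $\mathcal S$ has $r_i\le2/b$ and is at distance at least $s/2$ from every sample point outside $\mathcal S$.

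An outside point at distance $t$ from $z$ is at distance at least $t/2$ from $\mathcal S$. It has $r_i\le t/(2\Lambda)$, by condition 2 if $t\le b^2$, and by the bound $r_i\le Cb$ otherwise.

For large $n$, (17) therefore applies in both directions to every edge leaving $\mathcal S$. Since $h^{-2}\le n^2$,

$$
\frac{\mathcal E_n(\mathbf 1_{\mathcal S})}{\|\mathbf 1_{\mathcal S}\|_n^2}\le\frac{2n^{-3}}{h^2}\le\frac2n. \tag{18}
$$

**Probability of a trap.** First take a Poisson sample of mean size $n$. Because $m=O(\sqrt b)$, condition 1 has probability at least

$$
e^{-Cs^d}\frac{(cb^{-d})^{m+1}}{(m+1)!}\ge n^{-1/4}
$$

for a small fixed $\eta$ and large $n$.

For each $j\ge0$ with $2^js\le b^2$, cover the shell $2^js<|y-z|\le2^{j+1}s$ by at most $C\Lambda^d$ balls centered in it, of radius $\beta_j=2^js/(4\Lambda)$. Condition 2 holds if each of these balls has at least $m+1$ points outside $B(z,s)$.

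The manifold is asymptotically flat at this scale, so each ball has volume at least $c\beta_j^d$ outside $B(z,s)$. Suppose $\beta_0^d\ge C_*m$ for a large constant $C_*$. Then a ball in shell $j$ has too few points with probability at most $2^{-j-1}$. Increasing events of a Poisson process are positively correlated (the Harris–FKG inequality [25]). All the balls therefore have enough points with probability at least

$$
\prod_{j\ge0}(1-2^{-j-1})^{C\Lambda^d}\ge e^{-C'\Lambda^d}.
$$

This event is independent of condition 1. It remains to check the parameters.

- If $d=1$, then $\beta_0\asymp\eta\sqrt b$. The requirement $\beta_0\ge C_*m$ holds for small $a_0$, and $\Lambda=O(\sqrt b)$.
- If $d=2$, then $\beta_0\asymp\eta/\sqrt{\theta_0}$ and $m\le6$. The requirement holds for small $\theta_0$, and $\Lambda^2\le5\theta_0b$ for large $n$.

In both cases we can ensure $e^{-C'\Lambda^d}\ge n^{-1/4}$. Each location is then a trap with probability at least $n^{-1/2}$.

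**Many traps.** The trap event depends only on the points in $B(z,3b^2)$. There are at least $cn/b^{2d}$ disjoint balls of this radius. By independence and Chernoff's inequality, fewer than $n^{1/3}$ of their centers are traps with probability at most $\exp(-cn^{1/2}/b^{2d})$. Conditioning on a sample size of exactly $n$ multiplies this bound by at most $C\sqrt n$.

The indicators of different central groups are orthogonal. Ky Fan's principle and (18) give $\lambda_{n,k}\le2k/n$ for all $k\le n^{1/3}$. ∎

### C.2 Proof of Proposition 3.4

Use the same construction in any dimension, with $\Lambda=2$. Now $m$ is fixed and $\beta_0\to\infty$, so the probability estimates apply. For every ordered pair $(i,j)$ with exactly one point in the central group of a trap, $|X_i-X_j|\ge2r_i>r_i$. Truncation removes all these edges, and so each trap contains its own connected component. ∎

## D Proof of Lemma 2.1

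If $T_i=0$, parts (b) and (c) are immediate. For (a)–(c), assume $T_i>0$. Write $H$ for Shannon entropy and $Z_i=\sum_{j\ne i}e^{-s_{ij}/T_i}$.

**(a)** The entropy equation reads $\log K=\bar s_i/T_i+\log Z_i$. Substituting for $Z_i$ in (1) gives the identity, and $\bar s_i\ge0$ gives the inequality.

**(b)** By the Gibbs variational principle, the row minimizes $\sum_j\pi_js_{ij}-T_iH(\pi)$ over probability vectors $\pi$. Comparing it with the uniform distribution on the $m$ nearest neighbors gives $\bar s_i+T_i\log(m/K)\le r_i^2$.

**(c)** Let $s_{\min}=\min_{j\ne i}s_{ij}$. Entropy is at least minus the logarithm of the largest probability, so

$$
K\ge\sum_{j\ne i}e^{-(s_{ij}-s_{\min})/T_i}\ge1+(m-1)e^{-r_i^2/T_i}.
$$

Hence $T_i\le\theta r_i^2$. The claim follows from $p_{j|i}\le e^{-(s_{ij}-s_{\min})/T_i}$ and $s_{\min}\le r_i^2$.

**(d)** Jensen's inequality gives $H(\pi)\le2\log\sum_j\sqrt{\pi_j}$. The hypothesis therefore implies that the row at temperature $\tau$ has entropy at most $\log K$. Since entropy increases with temperature, $T_i\ge\tau$. ∎
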